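# Recovery Thresholds for High-Dimensional Phase Retrieval with Nearly Orthogonal Directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Intensities measured along orthogonal directions do not allow phase retrieval, even in the weak sense. We ask how far from orthogonal a basis of $\mathbb R^N$ must be, in terms of its condition number $\kappa$, before its $N$ intensities reveal a Gaussian signal. Optimizing over all bases and all estimators, we find three scales. Weak recovery has a phase transition at a constant between $1.39$ and $1.94$. For large fixed $\kappa$, the smallest achievable fraction of wrong signs is asymptotic to $2/(\pi\kappa)$. The largest probability of exact recovery is $\operatorname{erfc}(\sqrt{N\log N}/\kappa)+o(1)$, uniformly in $\kappa$. The impossibility results hold for every basis, with no assumption of randomness or incoherence.

## I. Introduction

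An optical detector records the energy of a wave and discards its phase. Reconstructing an object from such data is the phase retrieval problem, which arises in crystallography, microscopy and astronomy. How much can be reconstructed depends on the number of measurements and on the geometry of the probing directions.

In the real version of the problem, an unknown $x\in\mathbb R^N$ is observed through

$$m_k=z_k^2,\qquad z_k=\langle a_k,x\rangle,\qquad 1\le k\le T. \tag{1}$$

The missing data are the signs $s_k$ of the $z_k$. Determining every $x$ up to sign requires $T\ge2N-1$, and determining almost every $x$ requires $T\ge N+1$ [2], [3]. When the $a_k$ are linearly independent, all $2^T$ sign patterns are consistent with the data, and only statistical information can distinguish them.

A less demanding goal, called weak recovery, is to find an estimator $y=y(m)\ne0$ whose overlap

$$\rho:=\mathbb E\left[\frac{\langle x,y\rangle^2}{\|x\|^2\|y\|^2}\right]$$

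stays away from zero as $N\to\infty$. The usual candidate is the top eigenvector of

$$M=\frac1T\sum_{k=1}^T f(m_k)\,a_ka_k^{\top}. \tag{2}$$

This spectral method is well understood for standard Gaussian sensing vectors [4]. In that case the weak recovery threshold, for any method, is at $q:=N/T=2$ [5]. Haar and orthogonally invariant matrices are studied in [6], [7], [9], and correlated Gaussian vectors in [8].

Bousseyroux and Potters [1] draw the $a_k$ from $\mathcal N(0,C)$ with $\operatorname{Tr}C=N$. For two models of $C$ they obtain the threshold $q_c=2\operatorname{Tr}(C^2)/N$. Their starting point is that the spectral method fails for orthogonal sensing vectors. They suggest that with nearly orthogonal vectors the other intensities could carry information on each missing sign. This raises the question studied here: *how nearly orthogonal can the sensing vectors be and still be useful?*

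From now on, $x\sim\mathcal N(0,I_N)$ and the $a_k$ are deterministic and linearly independent. They form the rows of a matrix $A$, with Gram matrix $G=AA^\top$. We measure the departure from orthogonality by the condition number $\sqrt{\lambda_{\max}(G)/\lambda_{\min}(G)}$. For estimators whose direction is unchanged when $m$ is rescaled, this model gives the same overlap as fixing $x$ and applying a common Haar rotation to the $a_k$, as in the orthogonal case of [1].

The thresholds recalled above concern specific random ensembles, so they do not limit what a carefully designed basis can do. The closest results for general matrices come from statistical mechanics. Given $m$, the signs form an Ising model with couplings $-(G^{-1})_{jk}|z_jz_k|$. The ferromagnetic case is that of the Gaussian free field [10]. For couplings of both signs, the criteria of [11], [12] apply when the spectrum of the coupling matrix has width less than one. The largest intensities are of order $\log N$, so for a general basis these criteria only cover condition numbers $1+O(1/\log N)$. To our knowledge, no obstruction was known at any fixed condition number above one, and the optimal sign error and exact recovery probability had not been determined.

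Section II presents the results: first the nearly orthogonal case, then the recovery of most signs and of all signs, and finally the location of the phase transition. Section III contains the proofs.

**Conventions.** The letter $g$ denotes a standard normal variable, and $\bar\Phi(t)=\mathbb P(g>t)$. Thus $\mathbb P(|g|>\sqrt2\,t)=\operatorname{erfc}(t)$. We set $\operatorname{sign}(0)=1$ and write $\mathbf 1$ for the all-ones vector. Quoted results are stated in Appendix A, and three lemmas are proved in Appendix B.

## II. Main Results

### A. The nearly orthogonal case

The failure of orthogonal vectors persists in a neighborhood whose size does not depend on the dimension.

**Theorem II.1.** *Let*

$$\kappa_0:=\frac{1+\sqrt2}{\sqrt3}\approx1.394 .$$

*If $a_1,\dots,a_T\in\mathbb R^N$ have condition number $\kappa<\kappa_0$, then every estimator satisfies*

$$\rho\le\frac{10}{\sqrt{(\kappa_0^2-\kappa^2)\,N}} .$$

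The theorem covers the spectral method with any function $f$, as well as any noisy version of the intensities. Multiplying an individual $a_k$ by a nonzero constant does not change the information in $m$, so $\kappa$ may be computed after the best such rescaling.

In [1], the departure from orthogonality is measured by squared cosines. Their natural aggregate is

$$v:=\frac1T\sum_{j\ne k}\frac{\langle a_j,a_k\rangle^2}{\|a_j\|^2\|a_k\|^2}. \tag{3}$$

No analogue of Theorem II.1 holds with $v$ in place of $\kappa$. Indeed, take $A=I-(1-\eta)\mathbf 1\mathbf 1^\top/N$ and let $\eta\to0$ with $N$ fixed. Then $v\to1/(N-1)$. The sum $\sum_k\pm\sqrt{m_k}$ tends to zero for the true signs and their opposite, and almost surely has a nonzero limit for every other choice. Hence $\pm x$ can be recovered with probability tending to one.

### B. Recovering most of the signs

We now take $T=N$. We optimize over all bases with condition number at most $\kappa$ and over all estimators, and define:

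- $\rho_N(\kappa)$, the supremum of the overlap;
- $\varepsilon_N(\kappa)$, the infimum of the expected fraction of wrong signs, counted up to a global sign;
- $p_N(\kappa)$, the supremum of $\mathbb P(y=\pm x)$.

**Theorem II.2.**

*(i) For all $N$ and all $\kappa\ge1$,*

$$\varepsilon_N(\kappa)\ge\frac2\pi\arctan\frac1\kappa-2N^{-1/3}.$$

*(ii) This bound is sharp for large $\kappa$:*

$$\lim_{\kappa\to\infty}\ \kappa\,\limsup_{N\to\infty}\varepsilon_N(\kappa)=\frac2\pi .$$

*(iii) There is an absolute constant $C_0$ such that, for all $\kappa\geq1$,*

$$1-\frac{C_0}\kappa\le\liminf_{N\to\infty}\rho_N(\kappa)\le\limsup_{N\to\infty}\rho_N(\kappa)<1 .$$

The constant $2/\pi$ is approached by bases biased toward a subspace,

$$A=\kappa\,\Pi+(I-\Pi), \tag{4}$$

where $\Pi$ is a random orthogonal projector of rank slightly below $N/2$. The estimator is a least-squares fit over sign patterns. We make no claim about its running time.

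### C. The probability of exact recovery

Recovering all the signs requires the condition number to grow with the dimension. Here we obtain the whole limiting curve.

**Theorem II.3.** *As $N\to\infty$,*

$$\sup_{\kappa\ge1}\left|\,p_N(\kappa)-\operatorname{erfc}\left(\frac{\sqrt{N\log N}}{\kappa}\right)\right|\longrightarrow0 .$$

*In particular, $N$ intensities can determine $\pm x$ with probability tending to one if and only if $\kappa/\sqrt{N\log N}\to\infty$.*

The curve is attained by (4) with the rank-one projector $\Pi=\mathbf 1\mathbf 1^\top/N$, and by guessing that all signs are equal. This is the reference-beam principle of holography [16]. The substance of the theorem is that no other basis does asymptotically better.

That part rests on an identity conjectured by Drton and Xiao [15] and proved by Pillai and Meng [14]: the norm of $\frac1N\sum_k a_k/\langle a_k,x\rangle$ has the same law for every basis. Up to sign, this vector is the singular part of $Mx$ for the function $f(m)=1-1/m$ used in [1].

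### D. Around the phase transition

Define the critical condition number by $\kappa_c:=\sup\{\kappa\ge1:\rho_N(\kappa)\to0\}$. Theorems II.1 and II.2 already show that $1<\kappa_c<\infty$. Applying the spectral analysis of [9] to a suitable spectrum gives an explicit upper bound.

**Theorem II.4.** *We have*

$$\frac{1+\sqrt2}{\sqrt3}\le\kappa_c\le\frac{1+\sqrt3}{\sqrt2}\approx1.932 .$$

We have not determined $\kappa_c$ exactly, and we conjecture that it equals the upper bound. The reason is heuristic. In the Gaussian models of [1], the quantity (3) tends to $\operatorname{Tr}(C^2)/(Nq)$, so their threshold reads $v=1/2$. For unit vectors, $v$ is the variance of the eigenvalues of $G$, which is at most $(\kappa-\kappa^{-1})^2/4$. This expression reaches $1/2$ precisely at the upper bound.

## III. Proof of results

In the impossibility arguments we rescale $A$ so that $I\preceq G\preceq\kappa^2I$. The vector $z=Ax$ then has the representation, in law,

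$$z=\phi+\xi,\qquad \phi\sim\mathcal N(0,\Gamma),\quad \Gamma:=G-I,\qquad \xi\sim\mathcal N(0,I), \tag{5}$$

with $\phi$ and $\xi$ independent. Given $\phi$, the coordinates of $z$ are independent. The same kind of splitting is used in [11].

### A. Proof of Theorem II.1

The idea is that the matrix $U:=\mathbb E[\phi\phi^\top\mid m]$ solves a closed linear equation. This equation is a form of the integration by parts behind the random-walk representation of [13]. We control it by a numerical-range bound, which requires no condition on the signs of the entries of $\Gamma$.

Set

$$w=\frac{3}{2\sqrt2},\qquad\gamma=\kappa^2-1,\qquad\Delta=\kappa_0^2-\kappa^2 .$$

Since $\kappa_0^2=1+1/w<2$, we have $\gamma<1$, $\Delta<1$ and $1-\gamma w=w\Delta\ge\Delta$.

*Step 1: the operators.* Let $\mathcal H$ be the real Hilbert space of square-integrable functions of $m$. Polynomials are dense in $\mathcal H$, because $\sum_km_k$ has a finite exponential moment. Let $L_k$ be the operator of Lemma B.1 acting on the variable $m_k$.

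Given $\phi$ and $(m_j)_{j\ne k}$, the variable $m_k$ has the law of $(\phi_k+g)^2$. We apply Lemma B.1 conditionally and average. This shows that $L_k$ extends to a bounded operator on $\mathcal H$, with

$$\|L_k\|\le\sqrt2,\qquad \mathbb E[F\,L_kF]\le w\,\mathbb E[F^2]\quad\text{for all }F\in\mathcal H . \tag{6}$$

For a polynomial $F$, let $\overline F(\phi)$ be the average of $F(m)$ over $\xi$. The same lemma gives

$$\partial_k\overline F=\phi_k\,\overline{L_kF}. \tag{7}$$

*Step 2: the closed equation.* Gaussian integration by parts in $\phi$, together with (7), gives for every polynomial $F$

$$\mathbb E[\phi_i\phi_jF]=\Gamma_{ij}\,\mathbb E[F]+\sum_k\Gamma_{ik}\,\mathbb E[\phi_k\phi_j\,L_kF].$$

Both $F$ and $L_kF$ are functions of $m$, so we may replace $\phi\phi^\top$ by $U$. By density,

$$U=\Gamma V,\qquad V_{kj}:=\delta_{kj}+L_k^*U_{kj}.$$

Since $\Gamma^2\preceq\gamma\Gamma$, the Frobenius norm of $U$ satisfies

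$$\|U\|_{\mathrm F}^2=\operatorname{Tr}(V^\top\Gamma^2V)\le\gamma\operatorname{Tr}(V^\top\Gamma V)=\gamma\sum_{k,j}V_{kj}U_{kj}.$$

Taking expectations and using (6),

$$\mathbb E\|U\|_{\mathrm F}^2\le\gamma\operatorname{Tr}\Gamma+\gamma w\,\mathbb E\|U\|_{\mathrm F}^2 .$$

The left side is finite, and therefore

$$\mathbb E\|U\|_{\mathrm F}^2\le\frac{\gamma^2T}{1-\gamma w}\le\frac N\Delta . \tag{8}$$

*Step 3: return to the signal.* Let $F$ be a polynomial and $\Psi(z)=F(z_1^2,\dots,z_T^2)$. Two integrations by parts in $x$ give

$$\mathbb E[(xx^\top-I)F]=A^\top\,\mathbb E[\nabla^2\Psi(z)]\,A=A^\top\,\mathbb E[\nabla^2\overline F(\phi)]\,A .$$

By (7), $\partial_i\partial_j\overline F=\delta_{ij}\overline{L_jF}+\phi_i\phi_j\overline{L_iL_jF}$. Using density again, we obtain

$$\mathbb E[xx^\top\mid m]=I+A^\top BA,\qquad B_{ij}:=\delta_{ij}L_j^*1+(L_iL_j)^*U_{ij}.$$

From (6) and (8),

$$\big(\mathbb E\|B\|_{\mathrm F}^2\big)^{1/2}\le\sqrt{2T}+2\sqrt{N/\Delta}\le(2+\sqrt2)\sqrt{N/\Delta}.$$

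We may assume $\|y\|=1$. Since $\|A\|^2<2$, we get $\mathbb E\langle x,y\rangle^2\le1+7\sqrt{N/\Delta}$. Finally,

$$\rho\le\frac{\mathbb E\langle x,y\rangle^2}{N}+\mathbb E\left|1-\frac{\|x\|^2}N\right|\le\frac1N+\frac7{\sqrt{N\Delta}}+\sqrt{\frac2N}\le\frac{10}{\sqrt{N\Delta}} .\qquad\blacksquare$$

### B. Proof of Theorem II.2

**Part (i).** Suppose first that we must guess $s_k$ knowing $|z_k|$ and all the $z_j$ with $j\ne k$. Given $(z_j)_{j\neq k}$, the variable $z_k$ is Gaussian with some mean $\mu_k$ and with variance $1/(G^{-1})_{kk}$. The best guess is therefore $\operatorname{sign}\mu_k$. By Sheppard's formula, it is wrong with probability $\theta_k/\pi$, where

$$\sin^2\theta_k=\frac1{G_{kk}(G^{-1})_{kk}},\qquad 0<\theta_k\le\frac\pi2 .$$

This also holds when $\mu_k\equiv0$, since the probability is then $1/2$. Kantorovich's inequality gives $\sin\theta_k\ge2/(\kappa+\kappa^{-1})$, which means

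$$\frac{\theta_k}\pi\ge\frac2\pi\arctan\frac1\kappa . \tag{9}$$

It remains to deal with the global sign. For an estimator $\hat s(m)\in\{\pm1\}^N$, put $r=\frac1N\sum_k\hat s_ks_k$. Its fraction of errors is $(1-|r|)/2$.

Draw $n=\lceil N^{2/3}\rceil$ independent uniform indices. Let $\hat r$ be the average of $\hat s_ks_k$ over them, and let $\sigma=\operatorname{sign}\hat r$. Then

$$\sigma r\ge|r|-2|\hat r-r|,\qquad \mathbb E|\hat r-r|\le n^{-1/2}.$$

Condition on the drawn indices. For every other index $k$, the guess $\sigma\hat s_k$ depends only on $|z_k|$ and $(z_j)_{j\ne k}$, so (9) bounds its error probability from below. Hence

$$\mathbb E\,\frac{1-|r|}2\ge\mathbb E\,\frac{1-\sigma r}2-\frac1{\sqrt n}\ge\frac2\pi\arctan\frac1\kappa-\frac n{2N}-\frac1{\sqrt n},$$

which proves (i).

**Part (ii).** In view of (i), only the upper bound is needed. Fix $\alpha\in(0,1/2)$ and $\delta\in(0,\alpha/2]$. Take $c$, $\beta$ and $\Pi$ from Lemma B.2, and define $A$ by (4). Below, $C_\alpha$ denotes constants that depend only on $\alpha$.

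Write $Q=I-\Pi$, $\zeta=Qz=Qx$ and $\alpha_k=\Pi_{kk}$. By the lemma, $|\alpha_k-\alpha|\le\delta$. We have $z=\zeta+\kappa\Pi x$, and the two terms are independent. Given $\zeta$, the density of $z_k$ is thus at most

$$D_k:=\frac1{\kappa\sqrt{2\pi\alpha_k}} .$$

Let $\hat z$ minimize $\|Q\hat z\|$ among the vectors with $\hat z_k^2=m_k$ for all $k$. For the analysis, choose its global sign so that $S:=\{k:\hat z_k\ne z_k\}$ has at most $N/2$ elements. Then $\hat z=z-2z_S$, where $z_S$ equals $z$ on $S$ and vanishes elsewhere.

*Step 1: the error has small energy.* Expanding $\|Q\hat z\|^2\le\|Qz\|^2$ and using Lemma B.2(a), we get

$$c\|z_S\|^2\le\|Qz_S\|^2\le\langle\zeta,z_S\rangle . \tag{10}$$

It follows that

$$\frac c2\|z_S\|^2\le\sum_{k=1}^N\Big(\zeta_kz_k-\frac c2z_k^2\Big)_+ .$$

The $k$th term is at most $\zeta_k^2/(2c)$, and it vanishes unless $z_k$ lies between $0$ and $2\zeta_k/c$. Its expectation is at most $D_k\,\mathbb E|\zeta_k|^3/c^2$. For every $\kappa\ge1$ we therefore have

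$$\mathbb E\|z_S\|^2\le C_\alpha N/\kappa . \tag{11}$$

*Step 2: the error is sparse.* Put $R=\kappa^{1/3}$ and $Z=\sum_k(2-|z_k|/R)_+$. By (10), $\|z_S\|\le\|x\|/c$. Separating the indices with $|z_k|\le R$ from the others gives

$$|S|\le Z+\frac{\|x\|^2}{c^2R^2}.$$

We have $\mathbb EZ\le4R\sum_kD_k$. The Poincaré inequality gives $\operatorname{Var}Z\le\kappa^2N/R^2$. Hence $|S|\le C_\alpha\kappa^{-2/3}N$ with probability tending to one as $N\to\infty$. If $\kappa$ is large enough in terms of $\alpha$ and $\delta$, this implies $|S|\le\beta N$.

*Step 3: counting the errors.* Let $\Pi^0$ be $\Pi$ with its diagonal set to zero. Flipping the sign of $\hat z_k$ changes $\|Q\hat z\|^2$ by $4\hat z_k(\Pi^0\hat z)_k$, and this change is nonnegative. For $k\in S$, it follows that

$$z_k\big(\nu_k-2(\Pi^0z_S)_k\big)\le0,\qquad \nu_k:=(\Pi^0z)_k=(1-\alpha_k)z_k-\zeta_k .$$

Every $k\in S$ thus satisfies at least one of the conditions

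$$z_k\nu_k\le0,\qquad|\nu_k|\le\sqrt\delta,\qquad|(\Pi^0z_S)_k|>\sqrt\delta/2 .$$

Given $\zeta$, the first two conditions confine $z_k$ to a set of length at most $(|\zeta_k|+2\sqrt\delta)/(1-\alpha_k)$. Since $\mathbb E|\zeta_k|=\sqrt{2(1-\alpha_k)/\pi}$, the probability that one of them holds is at most

$$\frac1{\pi\kappa\sqrt{\alpha_k(1-\alpha_k)}}+\frac{C_\alpha\sqrt\delta}\kappa .$$

When $|S|\le\beta N$, Lemma B.2(b) shows that the $S\times S$ block of $\Pi^0$ has norm at most $2\delta$. At most $16\delta\|z_S\|^2$ indices of $S$ then satisfy the third condition. Combining this with (11) and Step 2, we obtain for all large $\kappa$

$$\kappa\limsup_{N\to\infty}\frac{\mathbb E|S|}N\le\frac1{\pi\sqrt{\alpha(1-\alpha)}}+C_\alpha\sqrt\delta .$$

Letting $\kappa\to\infty$, then $\delta\to0$, and then $\alpha\uparrow1/2$ proves (ii).

**Part (iii).** Use the construction above with $\alpha=1/4$ and $\delta=1/8$, and set $y=A^{-1}\hat z$. Then $\|y-x\|\le2\|z_S\|$. The squared sine of the angle between $x$ and $y$ is at most $\|y-x\|^2/\|x\|^2$. Hence

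$$1-\rho\le\frac{8\,\mathbb E\|z_S\|^2}N+\mathbb P\big(\|x\|^2<N/2\big),$$

and (11) gives the lower bound on $\rho_N$.

Conversely, take any basis with $I\preceq G\preceq\kappa^2I$ and any estimator $y$. Let $x'$ be the projection of $x$ on the line $\mathbb Ry$, and guess the signs of $Ay$. Up to a global sign, an error at $k$ implies $|z_k|\le|(A(x-x'))_k|$.

We have $\mathbb P(|z_k|\le t)\le t$ and $\mathbb E\|x-x'\|^2/N\le1-\rho+\sqrt{2/N}$. So for every $t>0$,

$$\varepsilon_N(\kappa)\le t+\frac{\kappa^2}{t^2}\Big(1-\rho+\sqrt{2/N}\Big).$$

By (i), the left side is at least $1/(2\kappa)-o(1)$. Taking $t=1/(4\kappa)$ gives $1-\rho\ge1/(64\kappa^5)-o(1)$. $\blacksquare$

### C. Proof of Theorem II.3

Both bounds use the elementary fact that

$$\sup_{t\ge0}|\operatorname{erfc}(\lambda t)-\operatorname{erfc}(t)|\to0\quad\text{as }\lambda\to1. \tag{12}$$

*Lower bound.* We may assume $\kappa^2\ge N$, because otherwise the erfc term is at most $\operatorname{erfc}(\sqrt{\log N})=o(1)$. Take (4) with $\Pi=\mathbf 1\mathbf 1^\top/N$. In law,

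$$z_k=\sqrt{\frac{\kappa^2-1}N}\;g+\xi_k ,$$

with $g$ independent of $\xi$. With probability tending to one, $\max_k|\xi_k|\le\sqrt{2\log N}$. All the signs are therefore equal with probability at least

$$\operatorname{erfc}\left(\sqrt{\frac{N\log N}{\kappa^2-1}}\right)-o(1).$$

On that event, $A^{-1}(\sqrt{m_k})_k=\pm x$. By (12), we may replace $\kappa^2-1$ by $\kappa^2$.

*Upper bound.* Take any basis with $I\preceq G\preceq\kappa^2I$. Recovering $\pm x$ is the same as recovering $\pm s$. We reveal to the estimator the vector $\phi$ of (5), which can only help it.

Given $\phi$ and $m$, the probability that $s=\pm\hat s$ is proportional to $\cosh\big(\sum_k\hat s_k|z_k|\phi_k\big)$. It is maximized by $\hat s_k=\operatorname{sign}\phi_k$. The probability of success is thus at most

$$\mathbb E\prod_k\big(1-\bar\Phi(|\phi_k|)\big)+2^{-N}\le\mathbb P(\mathcal E)+\frac1N+2^{-N}, \tag{13}$$

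where

$$\mathcal E:=\Big\{\sum_k\bar\Phi(|\phi_k|)\le\log N\Big\}.$$

Fix $\delta\in(0,1/2)$ and set $b_N=N/\big(2(1-\delta)^5\log N\big)$. Lemma B.3, applied conditionally on $\phi$, gives

$$\mathbb P(\mathcal E)\le\mathbb P\Big(\sum_kz_k^{-2}\le b_N\Big)+o(1), \tag{14}$$

where the error depends only on $N$ and $\delta$.

Since $G\preceq\kappa^2I$, we have

$$W:=\frac1{N^2}\sum_{j,k}\frac{G_{jk}}{z_jz_k}\le\frac{\kappa^2}{N^2}\sum_kz_k^{-2}.$$

By Theorem A.1, $W$ has the law of $g^{-2}$. Consequently,

$$\mathbb P\Big(\sum_kz_k^{-2}\le b_N\Big)\le\mathbb P\Big(|g|\ge\frac N{\kappa\sqrt{b_N}}\Big)=\operatorname{erfc}\left((1-\delta)^{5/2}\,\frac{\sqrt{N\log N}}\kappa\right). \tag{15}$$

The bounds (13), (14) and (15) are uniform in the basis and in $\kappa$. We let $N\to\infty$ and then $\delta\to0$, using (12). $\blacksquare$

### D. Proof of Theorem II.4

The lower bound is Theorem II.1. For the upper bound, fix $\kappa>(1+\sqrt3)/\sqrt2$, which is equivalent to $\kappa-\kappa^{-1}>\sqrt2$.

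In Theorem A.2, take the squared singular values $(1+\kappa^2)/2$ and $(1+\kappa^{-2})/2$, in the proportions $1/(1+\kappa^2)$ and $\kappa^2/(1+\kappa^2)$ respectively. The condition number is $\kappa$. The limiting mean is $1$, and the limiting variance is

$$v=\frac{(\kappa-\kappa^{-1})^2}4>\frac12 .$$

Choose $\psi(t)=\min(t,R)-\mathbb E\min(g^2,R)$. This function is bounded, satisfies $\psi\ge-1$, and attains its maximum with positive probability. As $R\to\infty$, both $b=\mathbb E[g^2\psi(g^2)]$ and $\mathbb E[\psi(g^2)^2]$ tend to $2$.

For large $R$ we thus have $vb>1$ and $vb^2>\mathbb E[\psi(g^2)^2]$, so Theorem A.2 applies. By bounded convergence, the overlap averaged over the random basis has a positive limit. Some deterministic basis does at least as well as this average. Hence $\liminf_N\rho_N(\kappa)>0$. $\blacksquare$

## Appendix A. Reminder on Gaussian vectors and spectral estimators

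We use four classical facts.

- **Integration by parts.** If $\phi\sim\mathcal N(0,\Gamma)$ and $P$ is a polynomial, then $\mathbb E[\phi_iP(\phi)]=\sum_k\Gamma_{ik}\mathbb E[\partial_kP(\phi)]$. The matrix $\Gamma$ may be singular.
- **Poincaré inequality.** An $\ell$-Lipschitz function of a standard Gaussian vector has variance at most $\ell^2$.
- **Sheppard's formula.** Two centered jointly Gaussian variables with correlation $\cos\theta$, $\theta\in[0,\pi]$, have opposite signs with probability $\theta/\pi$.
- **Kantorovich's inequality.** If $I\preceq G\preceq\kappa^2I$ and $\|u\|=1$, then $\langle u,Gu\rangle\langle u,G^{-1}u\rangle\le(\kappa+\kappa^{-1})^2/4$.

**Theorem A.1** (Pillai and Meng [14, Theorem 2.2]). *Let $z\sim\mathcal N(0,G)$ with $G_{kk}>0$ for all $k$. Let $\lambda_k\ge0$ with $\sum_k\lambda_k=1$. Then $\sum_{j,k}\lambda_j\lambda_kG_{jk}/(z_jz_k)$ has the law of $g^{-2}$.*

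The next statement is a special case of [9, Theorem 4.1]. It is used only for the upper bound in Theorem II.4.

**Theorem A.2** (Zhang, Ji, Venkataramanan and Mondelli). *Let $A=O\Lambda O'$, where $O$ and $O'$ are independent Haar orthogonal $N\times N$ matrices, independent of $x$. Let $\Lambda$ be diagonal with two fixed positive values, occurring in positive limiting proportions. Assume that the limiting law of the $\Lambda_{kk}^2$ has mean $1$ and variance $v>0$.*

*Let $\psi$ be a bounded Lipschitz function on $[0,\infty)$ such that $\psi(g^2)=\sup\psi$ with positive probability. Put $b=\mathbb E[g^2\psi(g^2)]$, and assume*

$$\mathbb E[\psi(g^2)]=0,\qquad b>0,\qquad\inf\psi>-vb,\qquad vb^2>\mathbb E[\psi(g^2)^2].$$

*Let $y$ be the top eigenvector of (2) with $f=\psi/(\psi+vb)$. Then $\langle x,y\rangle^2/(\|x\|^2\|y\|^2)$ converges almost surely to a positive constant.*

## Appendix B. Some useful lemmas

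**Lemma B.1.** *For a polynomial $F$ in one variable, let $LF(t)=\mathbb E\,F(t+\chi)-F(t)$, where $\chi$ is chi-squared with two degrees of freedom. Let $\phi\in\mathbb R$ and $m=(\phi+g)^2$. Then*

$$\frac{d}{d\phi}\mathbb E[F(m)]=\phi\,\mathbb E[LF(m)], \tag{16}$$

$$\mathbb E[(LF(m))^2]\le2\,\mathbb E[F(m)^2],\qquad\mathbb E[F(m)\,LF(m)]\le\frac3{2\sqrt2}\,\mathbb E[F(m)^2]. \tag{17}$$

*Proof.* For $\lambda\ge0$,

$$\mathbb E\,e^{-\lambda m}=(1+2\lambda)^{-1/2}\exp\left[\frac{\phi^2}2\Big(\frac1{1+2\lambda}-1\Big)\right].$$

So $m$ has the law of $g^2+Y$, where $Y$ is independent of $g$ and is the sum of a Poisson$(\phi^2/2)$ number of independent copies of $\chi$. Differentiating with respect to the Poisson parameter gives (16).

The operator $L$ commutes with translations. By conditioning on $Y$, it therefore suffices to prove (17) for $\phi=0$.

Define $h_n$ by $h_n(t^2)=\mathrm{He}_{2n}(t)/\sqrt{(2n)!}$, where $\mathrm{He}_j$ are the monic Hermite polynomials. The $h_n(g^2)$ are orthonormal, and

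$$\mathbb E\,h_n\big((\phi+g)^2\big)=\frac{\phi^{2n}}{\sqrt{(2n)!}} .$$

In particular, a polynomial $F$ is determined by the function $\phi\mapsto\mathbb E F(m)$. Thus (16) gives

$$Lh_0=0,\qquad Lh_n=\sqrt{\frac{2n}{2n-1}}\;h_{n-1}\quad(n\ge1).$$

These weights are at most $\sqrt2$, which proves the first inequality in (17).

For the second, write $F=\sum_nf_nh_n$. The inequality of arithmetic and geometric means gives

$$\mathbb E[F\,LF]=\sum_{n\ge1}\sqrt{\frac{2n}{2n-1}}\,f_{n-1}f_n\le\frac1{2\sqrt2}\sum_{n\ge1}\left(\frac{2n+1}{2n-1}f_{n-1}^2+\frac{4n}{2n+1}f_n^2\right).$$

In the last sum, the coefficient of each $f_n^2$, $n\ge0$, is $\frac{2n+3}{2n+1}+\frac{4n}{2n+1}=3$. $\blacksquare$

The next lemma is standard. Part (a) is a version of the strong complement property of [17], and part (b) is a restricted isometry property proved as in [18].

**Lemma B.2.** *For every $\alpha\in(0,1/2)$ there is $c>0$ with the following property. For every $\delta>0$ there is $\beta>0$ such that, for all large $N$, some orthogonal projector $\Pi$ of rank $d=\lfloor\alpha N\rfloor$ satisfies:*

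*(a) $\|(I-\Pi)u\|^2\ge c\|u\|^2$ whenever $u$ has at most $N/2$ nonzero entries;*

*(b) $|\langle u,\Pi u\rangle-\alpha\|u\|^2|\le\delta\|u\|^2$ whenever $u$ has at most $\beta N$ nonzero entries.*

*Proof.* Choose $\Pi$ uniformly at random. For a fixed unit vector $u$, the variable $\|(I-\Pi)u\|^2$ has the law $\mathrm{Beta}\big(\frac{N-d}2,\frac d2\big)$. For large $N$, the corresponding Beta integral is at least $3^{-N/2}$, as one sees by restricting it to $[1/3,2/3]$. So for $\eta\le1/2$,

$$\mathbb P\big(\|(I-\Pi)u\|\le2\eta\big)\le3^{N/2}(2\eta)^{(1-\alpha)N}.$$

The unit vectors with at most $N/2$ nonzero entries have an $\eta$-net of size at most $2^N(3/\eta)^{N/2}$. Since $1-\alpha>1/2$, the union bound over this net tends to zero for a small enough $\eta=\eta(\alpha)$. This gives (a) with $c=\eta^2$.

Chi-squared tail bounds give $\mathbb P(|\langle u,\Pi u\rangle-\alpha|>\delta/2)\le e^{-c'N}$ for large $N$, with $c'=c'(\alpha,\delta)>0$. Take a $1/4$-net of the unit sphere on each support of size $\lfloor\beta N\rfloor$. These nets contain at most $\binom N{\lfloor\beta N\rfloor}9^{\beta N}$ points in total, which is less than $e^{c'N/2}$ for small $\beta$. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on a $1/4$-net. So (b) also holds with probability tending to one. $\blacksquare$

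**Lemma B.3.** *Fix $\delta\in(0,1/2)$. Let $\phi\in\mathbb R^N$ be deterministic with $\sum_k\bar\Phi(|\phi_k|)\le\log N$, and let $z=\phi+\xi$ with $\xi\sim\mathcal N(0,I)$. Then, uniformly in $\phi$,*

$$\mathbb P\left(\sum_kz_k^{-2}>\frac N{2(1-\delta)^5\log N}\right)\longrightarrow0 .$$

*Proof.* Put $t=(1-\delta)\sqrt{2\log N}$. The terms with $|z_k|>(1-\delta)t$ contribute at most $N/\big(2(1-\delta)^4\log N\big)$. It suffices to show that the remaining terms contribute $o(N/\log N)$ in probability.

A term with $1<|z_k|\le(1-\delta)t$ is at most one, and it requires $|\phi_k|\le t$ or $|\xi_k|\ge\delta t$. The expected number of such indices is at most

$$\frac{\log N}{\bar\Phi(t)}+2N\bar\Phi(\delta t)=N^{(1-\delta)^2+o(1)}+N^{1-\delta^2(1-\delta)^2+o(1)} .$$

We turn to the terms with $|z_k|\le1$. On $[-1,1]$, the density of $z_k$ is at most

$$d_k:=e^{-(|\phi_k|-1)_+^2/2}\le C_1\bar\Phi(|\phi_k|)^{3/4},$$

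where $C_1$ is an absolute constant. Hölder's inequality gives $\sum_kd_k\le C_1N^{1/4}(\log N)^{3/4}$.

The probability that some $|z_k|\le N^{-1/3}$ is at most $2N^{-1/3}\sum_kd_k$, which tends to zero. The terms with $N^{-1/3}<|z_k|\le1$ have total expectation at most $2N^{1/3}\sum_kd_k\le N^{7/12+o(1)}$. Markov's inequality completes the proof. $\blacksquare$
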